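# Load Balancing Suffices: Convergence Rates for Softmax Gating Mixture of Experts at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture of experts (MoE) models are usually trained so that all experts receive the same load, mainly for computational reasons. We prove that this constraint makes a softmax gate statistically optimal. Draw the router slopes at random, never train them, and choose biases that equalize the loads. Then, in every dimension and at every temperature, least squares with polynomial experts of degree $r$ estimates any regression function of smoothness $s\le r+1$ at the minimax rate, up to a logarithm. The logarithm disappears for evenly spread slopes. The main step is a regularity theorem: balanced loads force every gate to be a round bump with Gaussian tails. The temperature $\tau$ instead governs expert estimation. With $k$ evenly spread known slopes in dimension $d$, the experts can be estimated from polynomially many samples if and only if $\tau=\mathcal O(k^{-2/d}\log k)$. For a hierarchical MoE that splits one coordinate per level, load balancing gives the minimax rate for arbitrary distinct slopes.

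## 1 Introduction

A mixture of experts (MoE) [12] predicts by averaging simple models, the experts, with input-dependent weights produced by a softmax gate. In the dense-to-sparse variant [23], a temperature moves the gate between uniform averaging and the selection of one expert. In the hierarchical variant [15], the gates are arranged in a tree.

Nguyen, Ho and Rinaldo [21] asked how these three gates affect sample efficiency. They took the regression function to be an MoE with a fixed number of experts. Their lower bounds led them to advise against linear experts, and against combining a linear router with a temperature. They left open the case of an arbitrary regression function. There the number of experts must grow with the sample size, and two questions arise. Which gates make full use of their experts? What does the temperature change?

Practice suggests an answer to the first question. Large MoE models are trained to spread the inputs evenly over the experts, by a penalty [25], by optimal transport [5, 16], or by adjusting the gate biases [28]. Routers whose slopes are random and frozen can also work well [4]. However, balancing fixes only one integral per expert and ignores the responses. It is not clear why it should prevent an expert from serving a long, thin region on which it predicts badly. We show that it does.

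**Related works.** Approximation rates for MoE models go back to Zeevi et al. [30], Jiang and Tanner [14], and Mendes and Jiang [18]. He et al. [11] recently treated Top-$K$ routing. In these works the gate is constructed in the proof, so they show that a good gate exists. Ghosh et al. [8] proved oracle inequalities for dense and sparse MoE that allow misspecification and leave the approximation error unspecified. Nguyen et al. [22] studied the role of expert separation under sparse routing. I know of no earlier result that derives approximation rates from the loads, uniformly in the temperature.

Our regularity proof follows Caffarelli's perturbation scheme [3], stopped at a small scale as in Avellaneda and Lin [1]. The closest results are the large-scale regularity theories for optimal transport with rough marginals [9] and for entropic optimal transport [10]. We need an atomic marginal and an entropic penalty together, pointwise and up to the boundary, and we give a direct comparison proof. The trade-off in Section 3 has counterparts for radial basis functions [17, 24]. In one dimension an MoE with constant experts is a Müntz rational function [2], whose denominator is here prescribed. The use of Blaschke products in Section 4 comes from Müntz–Jackson theory [20].

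**Problem setting.** We observe $n$ independent pairs
$$Y_t=f_*(X_t)+\varepsilon_t,\qquad X_t\sim\mu\ \text{ on }\ \mathcal X=[0,1]^d,\qquad \varepsilon_t\mid X_t\sim\mathcal N(0,1).$$
A gate with slopes $\omega_i$, biases $\beta_i$ and temperature $\tau>0$ has weights and *loads*
$$g_i(x)=\frac{\exp((\omega_i^\top x+\beta_i)/\tau)}{\sum_{j=1}^k\exp((\omega_j^\top x+\beta_j)/\tau)},\qquad \ell_i=\int g_i\,d\mu .$$
The gate is chosen independently of the sample. For experts $E=(E_1,\dots,E_k)$ put $f_E=\sum_i g_iE_i$. Let $\mathcal V_r$ be the space of all $f_E$ whose experts are polynomials of degree at most $r$. Linear experts correspond to $r=1$. The estimator $\widehat f_n$ is the minimum-norm least squares fit over $\mathcal V_r$, truncated to $[-\sqrt2,\sqrt2]$.

**Contributions.** There are three, summarized in Table 1.

*1. Softmax gating MoE.* Balanced loads force each expert to specialize on a small round region. As a consequence, $\widehat f_n$ is rate optimal at every temperature, up to a logarithm when the slopes are random.

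*2. Dense-to-sparse gating MoE.* We determine the exponential cost of the temperature for expert estimation. An exponential of the same order measures how much a soft gate improves approximation.

*3. Hierarchical MoE.* When each level splits one coordinate, the largest load bounds the approximation error, however the slopes are placed.

**Table 1.** Squared errors under equal loads. The regression rates are for $s\le r+1$, a suitable $k$, and every $\tau$.

| Gate | Target | Rate | Result |
|---|---|---|---|
| Random slopes | $f_*$ | $(\log n/n)^{2s/(2s+d)}$ | Cor. 1 |
| Evenly spread slopes | $f_*$ | $n^{-2s/(2s+d)}$ | Cor. 1 |
| Evenly spread slopes, $\tau\le c_0k^{-1/d}$ | Experts | $(k/n)\exp(\Theta(\tau k^{2/d}))$ | Thm. 3 |
| Hierarchical, any distinct slopes | $f_*$ | $n^{-2s/(2s+d)}$ | Thm. 5 |

**Organization.** Sections 2–4 treat the three gates in turn, and Section 5 discusses the results. The proofs are in the appendices.

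**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the ball of radius $R$ about $0$, and $a\wedge b=\min(a,b)$. Multi-indices are denoted by $\gamma$. The class $\mathcal H^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $1$. Positive constants $c,C$ may change from line to line. They may depend on $d,r,s$ and on the objects $\mu,\rho,\alpha,\lambda$ in the assumptions. They never depend on $n,k,\tau$, the slopes or the biases.

## 2 Softmax Gating MoE

We first describe the shape of a balanced gate, and then derive the regression rate.

**Assumptions.** Sections 2 and 3 use the following.

*(A.1)* The input law $\mu$ and a reference law $\rho$ on $[0,1]^d$ have positive densities, also written $\mu$ and $\rho$. Both are Hölder continuous with some exponent $\alpha\in(0,1/2]$.

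*(A.2)* The slopes lie in $[0,1]^d$.

The second assumption is a normalization: a common translation of the slopes leaves the gate unchanged, and a dilation can be absorbed into $\tau$ and the biases.

**Definition 1 (Balanced gate).** Let $\nu=\sum_i\ell_i\delta_{\omega_i}$ and $h\in\{1,\frac12,\frac14,\dots\}$. The gate is *$h$-balanced* if every dyadic cube $Q\subset[0,1]^d$ of side $R\ge h$ satisfies
$$|\nu(Q)-\rho(Q)|\le\tfrac12(h/R)^\alpha\rho(Q).$$
The cubes of each side are taken to partition $[0,1]^d$. In particular, each cube of side $h$ contains a slope. Throughout we put
$$\eta=h+\sqrt\tau,\qquad \kappa=\tau/h^2 .$$

**Proposition 1.** *(a) For any slopes and any $\tau$, there are biases with $\ell_1=\dots=\ell_k=1/k$.*

*(b) Let $k\ge2$ slopes be drawn independently from $\rho$. For some $h\asymp(\log k/k)^{1/d}$, the following holds with probability at least $1-k^{-2}$. Every gate with these slopes and with $\max_i|k\ell_i-1|\le h^\alpha/8$ is $h$-balanced, whatever its temperature.*

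The proof is in Appendix C.1. The biases in (a) solve a convex problem that does not involve the responses.

**Example (evenly spread slopes).** Let $\rho$ be uniform and $k=h^{-d}$. In each dyadic cube of side $h$, place one slope anywhere in the concentric cube of side $h/2$. With equal loads, the gate is $h$-balanced.

### 2.1 Expert specialization

**Challenges.** The balancing biases have no closed form. Even under hard routing, the load of an expert fixes only the measure of its cell. No local argument can then bound the diameter, because volume-preserving linear maps turn round cells into thin ones. Roundness has to be passed down from the scale of the whole domain, through all intermediate scales.

**Theorem 1.** *There is $K=K(d,\alpha,\mu,\rho)\ge1$ with the following property. Take an $h$-balanced gate at any temperature, and let $c_i$ maximize $g_i$ on $\mathcal X$. For every $i$ and every $x\in\mathcal X$ with $\|x-c_i\|\ge K\eta$,*
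$$\exp\Big(-\frac{K\|x-c_i\|^2}{\tau}\Big)\le\frac{g_i(x)}{g_i(c_i)}\le\exp\Big(-\frac{\|x-c_i\|^2}{K\tau}\Big).$$

The proof is in Appendix A. Thus every expert works in a ball of radius $\mathcal O(h+\sqrt\tau)$.

### 2.2 Arbitrary regression functions

When $\tau\gg h^2$ these balls are much wider than $h$, which suggests a loss of resolution. There is none, because combinations of overlapping gates recover the finer scale.

**Theorem 2.** *For an $h$-balanced gate at any temperature, any $r\ge0$, $s>0$ and $f\in\mathcal H^s$,*
$$\inf_{v\in\mathcal V_r}\ \sup_{\mathcal X}|f-v|\le C\Big(h^s+h^{r+1}e^{-c(\kappa\wedge h^{-1})}\Big).\tag{1}$$

**Corollary 1.** *Let the gate be $h$-balanced and $f_*\in\mathcal H^s$. Suppose that $s\le r+1$, or that $\tau\ge C_1h^2\log(1/h)$ for a large enough constant $C_1$. Then*
$$\mathbb E\|\widehat f_n-f_*\|^2_{L^2(\mu)}\le C\,(h^{2s}+k/n).$$

Both are proved in Appendix B.1. Two remarks follow.

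*(i) Regression rates.* Evenly spread slopes with $k\asymp n^{d/(2s+d)}$ give $n^{-2s/(2s+d)}$. This is the minimax rate over all estimators [26], so training the router cannot improve it. Random slopes with $k\asymp(n/\log n)^{d/(2s+d)}\log n$ give $(\log n/n)^{2s/(2s+d)}$.

*(ii) Linear experts.* A linear router with linear experts is rate optimal for $s\le2$ at every point of a dense-to-sparse schedule, provided the loads stay balanced.

## 3 Dense-to-sparse Gating MoE

We now identify what the temperature does change. We add one assumption, which the evenly spread example satisfies.

*(A.3)* For a fixed $\lambda>0$, we have $\ell_i\ge\lambda h^d$ for all $i$, and $\|\omega_i-\omega_j\|\ge\lambda h$ for $i\ne j$.

An $h$-balanced gate then has $k\asymp h^{-d}$ and $\kappa\asymp\tau k^{2/d}$.

### 3.1 Expert estimation

**Problem setting.** Let $f_*=f_{E^*}$, where the gate is known and the experts $E_i^*$ are unknown polynomials of degree at most $r$. We measure the error of each expert on the inputs routed to it:
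$$\mathcal L(E,E^*)=\sum_{i=1}^k\int g_i\,(E_i-E_i^*)^2\,d\mu .$$

**Theorem 3.** *Let the gate be $h$-balanced and satisfy (A.3).*

*(a) For all $\tau$ and $n$, with the infimum taken over all estimators,*
$$\inf_{\overline E}\sup_{E^*}\mathbb E\,\mathcal L(\overline E,E^*)\ge c\,e^{c(\kappa\wedge h^{-1})}\,\frac kn .$$

*(b) There is a constant $c_0>0$ such that the following holds for $\tau\le c_0h$ and $\delta\in(0,1)$. If $n\ge Ce^{C\kappa}k\log(2k/\delta)$, then with probability at least $1-\delta$ the least squares experts satisfy*
$$\mathcal L(\widehat E,E^*)\le Ce^{C\kappa}\,\frac{k+\log(1/\delta)}n .$$

The proof is in Appendix B.2. To reach loss $\epsilon^2$, a sample of size $\mathrm{poly}(k)\,\epsilon^{-2}$ therefore suffices if and only if $\tau=\mathcal O(k^{-2/d}\log k)$. At a constant temperature, at least $\exp(ck^{1/d})\epsilon^{-2}$ observations are needed, up to a constant factor.

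This does not conflict with the slow rates of [21]. Those arise when the router is estimated too, so that slopes can coincide and can be rescaled together with $\tau$.

### 3.2 The benefit of a dense gate

The second term of (1) cannot be removed.

**Theorem 4.** *Let the gate be $h$-balanced and satisfy (A.3). There is a constant $c_0>0$ such that, for $\tau\le c_0h$ and $s>r+1$,*
$$\sup_{f\in\mathcal H^s}\inf_{v\in\mathcal V_r}\|f-v\|_{L^2(\mu)}\ge c\big(h^s+h^{r+1}e^{-C\kappa}\big).$$

The proof is also in Appendix B.2. A sparse gate, with $\tau\lesssim h^2$, cannot exploit smoothness beyond order $r+1$. Any improvement by a power of $h$ requires $\tau\gtrsim k^{-2/d}\log k$. This is the same scale at which polynomial expert estimation ends.

## 4 Hierarchical Softmax Gating MoE

For a tree of scalar gates, no reference law is needed.

**Problem setting.** The tree has $d$ levels. All nodes at level $l$ share one softmax gate $(g^{(l)}_i)_{i\le k_l}$ acting on the coordinate $x_l$. Its slopes are distinct real numbers, and its biases and temperature are arbitrary. The leaf $(i_1,\dots,i_d)$ has weight $\prod_lg^{(l)}_{i_l}(x_l)$. Define $\mathcal V_r$ and $\widehat f_n$ with these $k=\prod_lk_l$ weights, and put
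$$\ell=\max_{l,i}\int_0^1g_i^{(l)}(t)\,dt .$$

**Theorem 5.** *Let $0<s\le r+1$ and $f_*\in\mathcal H^s$. With $C=C(d,r,s)$, and for any input law $\mu$ on $\mathcal X$,*
$$\inf_{v\in\mathcal V_r}\sup_{\mathcal X}|f_*-v|\le C\ell^s,\qquad \mathbb E\|\widehat f_n-f_*\|^2_{L^2(\mu)}\le C(\ell^{2s}+k/n).$$

The proof is in Appendix B.3. The largest load plays the role of the mesh size of a spline space, even if the slopes cluster at many different scales.

Suppose the marginal densities of $\mu$ are bounded below. Balancing each level with $k_l\asymp n^{1/(2s+d)}$ gives $\ell\lesssim n^{-1/(2s+d)}$, and hence the minimax rate. For $d=1$ the theorem covers every softmax gate with distinct slopes.

## 5 Discussion

The results have two implications for design.

*(i) Gating design.* Over smoothness classes, the slopes of the router need not be learned. It is enough to spread them and balance the loads. Any gain in rate from training them must come from further structure in the target.

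*(ii) Temperature design.* Raising the temperature does not harm the regression rate, and it lets simple experts exploit higher smoothness. If the individual experts are to be recovered, the temperature must be $\mathcal O(k^{-2/d}\log k)$.

The analysis has three main limitations. First, the dimension is fixed, the domain is a cube, and the constant in Theorem 1 is not explicit. Second, the expert coefficients are unconstrained, and they can be very large when $\kappa$ is large. Third, the gate is frozen and balanced with respect to the population law, so we do not analyze joint estimation of the gate and the experts.

## Appendix A. Proof of Theorem 1

**Proof overview.** The gate couples $\mu$ with $\nu$, and this coupling lies near the graph of the gradient of a convex function $u$. Step 1 removes the boundary by reflection, a device known for transport between cubes [13]. Step 2 shows that, above scale $\eta$, the function $u$ is close to an exact solution of a Monge–Ampère equation. Steps 3 and 4 carry a quadratic approximation of $u$ down to scale $\eta$.

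We use two classical facts.

**(F1)** [7, Chapters 2–3] Let $S$ be open and convex with $B_{4b}\subset S\subset B_1$, and let $J>0$. There is a convex $w\in C(\bar S)\cap C^\infty(S)$ with $\det D^2w=J$ in $S$ and $w=0$ on $\partial S$. Its supremum norm on $S$ and each $C^m$ norm on $B_{3b}$ are bounded in terms of $d,b,m$ and bounds on $J$ and $1/J$.

**(F2)** [6] Let $\mu,\rho$ be positive, Hölder, $2\mathbb Z^d$-periodic densities with equal mass per period. Up to a constant, there is a unique convex $u_\infty$ such that $u_\infty-\frac12\|\cdot\|^2$ is periodic and $\nabla u_\infty$ pushes $\mu$ to $\rho$. It is $C^2$, and $\det D^2u_\infty=\mu/\rho(\nabla u_\infty)$.

**Step 1 - Unfold the cube.** Put
$$\phi(x)=\tau\log\sum_je^{(\omega_j^\top x+\beta_j)/\tau},\qquad\psi(y)=\max_{x\in\mathcal X}\{x^\top y-\phi(x)\}.$$
Let $\Gamma$ be the group generated by reflections in the faces of $\mathcal X$. Let $\Pi:\mathbb R^d\to\mathcal X$ be the associated folding map, which is $1$-Lipschitz. Define
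$$u(x)=\tfrac12\|x\|^2+\phi(\Pi x)-\tfrac12\|\Pi x\|^2 .$$
Define $u^\sharp$ from $\psi$ in the same way, and set $G(x,y)=u(x)+u^\sharp(y)-x^\top y$.

The function $G(x,y)-\frac12\|x-y\|^2$ depends only on $(\Pi x,\Pi y)$. Hence $G$ is invariant under the diagonal action of $\Gamma$, and $G(x,y)\ge G(\Pi x,\Pi y)\ge0$.

For $x\in\mathcal X$ we have $\nabla\phi(x)=\sum_jg_j(x)\omega_j\in\mathcal X$ and $G(x,\nabla\phi(x))=0$. For $y\in\mathcal X$, the function $G(\cdot,y)$ vanishes at a maximizer in the definition of $\psi$. By invariance, $\min_xG=\min_yG=0$ everywhere. So $u$ and $u^\sharp$ are conjugate convex functions, and $G(x,y)=0$ exactly when $y\in\partial u(x)$. Moreover,
$$g_i(x)=g_i(c_i)e^{-G(x,\omega_i)/\tau}\quad(x\in\mathcal X).\tag{2}$$

It therefore suffices to prove that, whenever $y_0\in\partial u(x_0)$ and $\|x-x_0\|\ge K\eta$,
$$K^{-1}\|x-x_0\|^2\le G(x,y_0)\le K\|x-x_0\|^2.\tag{3}$$
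The function $u-\frac12\|\cdot\|^2$ is periodic and $\sqrt d$-Lipschitz. This already gives
$$\big|G(x,y_0)-\tfrac12\|x-x_0\|^2\big|\le2\sqrt d\,\|x-x_0\|.\tag{4}$$

Let $\pi$ be the sum of the $\Gamma$-images of the measure $\sum_ig_i(x)\mu(dx)\otimes\delta_{\omega_i}$. Its marginals are the corresponding extensions of $\mu$ and $\nu$, for which we keep the same names. Extend $\rho$ likewise.

Convexity gives $G(\frac{x+c_i}2,\omega_i)\le\frac12G(x,\omega_i)$. A change of variables then yields
$$\int_{\mathcal X}e^{-G(x,\omega_i)/(2\tau)}dx\le2^d\int_{\mathcal X}e^{-G(x,\omega_i)/\tau}dx .$$
By (2) and (A.1), $\int e^{G(x,\omega_i)/(2\tau)}g_i\,d\mu\le C\ell_i$. So, for every integer $m\ge1$ and every function $\zeta\ge0$,
$$\int G(x,y)^m\zeta(y)\,d\pi\le C_m\tau^m\int\zeta\,d\nu.\tag{5}$$

**Step 2 - Compare with an exact solution.** Fix $y_0\in\partial u(x_0)$ and $\eta\le R\le1$. Put
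$$\mu_0=\mu(x_0),\qquad\rho_0=\rho(y_0),\qquad J=\mu_0/\rho_0,\qquad\delta_R=R^\alpha+(\eta/R)^{\alpha/2}.$$
Rescale by setting $G_R(x,y)=R^{-2}G(x_0+Rx,y_0+Ry)$ and $u_R=G_R(\cdot,0)$. Then $u_R\ge0=u_R(0)$, and $G_R(x,y)=u_R(x)+u_R^*(y)-x^\top y$, where $*$ denotes the convex conjugate. Let $\pi_R,\mu_R,\nu_R$ be the measures in the new coordinates, divided by $R^d$.

Definition 1 gives $\nu_R(B_L)\le CL^d$ for $L\ge1$. For bounded Lipschitz $\zeta$ supported in $B_L$, it also gives
$$\Big|\int\zeta\,d\nu_R-\rho_0\int\zeta\,dy\Big|\le C_L(\|\zeta\|_\infty+\mathrm{Lip}\,\zeta)\,\delta_R.\tag{6}$$
To see this, split the original space into dyadic cubes of side comparable to $\sqrt{hR}$. On each, $\zeta$ oscillates by $\mathcal O(\sqrt{h/R})\,\mathrm{Lip}\,\zeta$. The relative error between $\nu$ and $\rho$ is $\mathcal O((h/R)^{\alpha/2})$, and $\rho=\rho_0+\mathcal O(R^\alpha)$. Similarly, $\mu_R$ has density $\mu_0+\mathcal O(R^\alpha)$ on $B_1$.

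Choose $\Lambda$ so that the eigenvalues of $D^2u_\infty$ lie in $[4/\Lambda,\Lambda/4]$. Call a quadratic polynomial $q$ *admissible* if $\det D^2q=J$ and the eigenvalues of $D^2q$ lie in $[1/\Lambda,\Lambda]$. In Steps 2 and 3 we assume, for a small $\epsilon_0=\epsilon_0(\Lambda)$, that
$$\epsilon:=\sup_{B_1}|u_R-q|\le\epsilon_0\quad\text{for an admissible }q.\tag{7}$$

Since $u_R\ge0=u_R(0)$, we have $|q(0)|+\|\nabla q(0)\|\le C\sqrt{\epsilon_0}$. Put $b=1/(16\Lambda)$, $U=u_R-b$ and $S=\{U<0\}$. For small $\epsilon_0$ it follows that
$$B_{4b}\subset S\subset B_{1/2},\qquad\frac1{4\Lambda}\le u_R\le\Lambda\ \text{ on }\partial B_1.\tag{8}$$
Let $w$ be given by (F1). We claim that $\|U-w\|_{L^1(S)}\le C\sqrt{\delta_R}$.

Write $F_A^*(y)=\max_{x\in\bar A}\{x^\top y-F(x)\}$. This function is $1$-Lipschitz when $A\subset B_1$. We have $U^*\ge U^*_{B_1}\ge\|y\|-C$. So there is a constant $L$ such that $G_R(x,y)\ge\|y\|/4$ for $x\in S$ and $\|y\|\ge L$. On that region $G_R\le G_R^{d+2}(4/\|y\|)^{d+1}$. Applying (5) with $m=1$ and $m=d+2$ gives
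$$\int_{\{x\in S\}\cup\{\|y\|\le L\}}G_R\,d\pi_R\le C\tau/R^2\le C\delta_R.\tag{9}$$
Fix $t\in(0,\frac12]$.

*Lower comparison.* Let $W=(1+t)w$, $\xi=(W-U)_+\mathbf 1_S$ and $\zeta=(U_S^*-W_S^*)_+$.

Suppose $\zeta(y)>0$, and let $\bar x$ attain $U_S^*(y)$. Then $(W-U)(\bar x)\ge\zeta(y)>0$, so $\bar x$ is interior to $S$. Hence $G_R(\bar x,y)=0$ and $\|y\|<L$. We claim that
$$\zeta(y)\le\xi(x)+G_R(x,y)\quad\text{for all }x\in\mathbb R^d .$$
For $x\in\bar S$ this follows from $W_S^*(y)\ge x^\top y-W(x)$. For other $x$, apply it at the point where the segment from $\bar x$ to $x$ crosses $\partial S$. There $\xi=0$, and $G_R(\cdot,y)$ is nondecreasing along the segment.

Integrate this inequality against $\pi_R$ over $\{\|y\|\le L\}$. By (6) and (9),
$$\rho_0\int\zeta\le\mu_0\int\xi+C\delta_R .$$
On the other hand, $\zeta(\nabla W(x))\ge\xi(x)$ on $S$. Changing variables gives $\int\zeta\ge(1+t)J\int\xi$. Therefore $\int\xi\le C\delta_R/t$.

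*Upper comparison.* Now let $W=(1-t)w$, $\xi=(U-W)_+\mathbf 1_S$ and $\zeta=(W_S^*-U_{B_1}^*)_+$.

Since $W_S^*\le\|y\|/2+C$, the function $\zeta$ is supported in a ball of constant radius. For $x\in S$ and all $y$,
$$\zeta(y)\ge x^\top y-W(x)-U^*(y)=(U-W)(x)-G_R(x,y).$$
Thus $\xi(x)\le\zeta(y)+G_R(x,y)$. Integrating over $\{x\in S\}$ gives $\mu_0\int\xi\le\rho_0\int\zeta+C\delta_R$.

If $\zeta(y)>0$, a point $x$ attaining $W_S^*(y)$ has $(U-W)(x)\ge\zeta(y)$. It is interior, so $y=\nabla W(x)$. Hence $\int\zeta\le(1-t)J\int\xi$, and again $\int\xi\le C\delta_R/t$.

Together, the comparisons give $\|U-w\|_{L^1(S)}\le C(t+\delta_R/t)$. Taking $t=\sqrt{\delta_R}/4$ proves the claim. Both functions are $C$-Lipschitz on $B_{3b}$, so
$$\sup_{B_{2b}}|U-w|\le C\delta_R',\qquad\delta_R':=\delta_R^{1/(2d+2)}.\tag{10}$$

**Step 3 - Improve the quadratic approximation.** The Hessians of $w$ and $q$ have the same determinant. So $w+b-q$ solves a linear equation with coefficient matrix
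$$\int_0^1\mathrm{cof}\big(tD^2w+(1-t)D^2q\big)\,dt .$$
By (F1), this matrix is smooth and uniformly elliptic on $B_{3b}$. Interior Schauder estimates, (7) and (10) give
$$\|w+b-q\|_{C^3(B_b)}\le C(\epsilon+\delta_R').$$

Let $T$ be the second-order Taylor polynomial of $w+b$ at $0$. For $\theta\le b$ put $q'(x)=\theta^{-2}T(\theta x)$. Then $\det D^2q'=J$ and
$$\sup_{B_1}|u_{\theta R}-q'|\le C\theta(\epsilon+\delta'_R)+C\theta^{-2}\delta_R' .$$
Fixing $\theta$ small, we obtain
$$\sup_{B_1}|u_{\theta R}-q'|\le\tfrac12\epsilon+C\delta_R',\qquad\|D^2q'-D^2q\|\le C(\epsilon+\delta_R').\tag{11}$$

**Step 4 - Iterate over scales.** Consider any sequence of balanced gates with $\eta\to0$. The functions $u-u(0)-\frac12\|\cdot\|^2$ are periodic and equi-Lipschitz. Along a subsequence they converge uniformly, and the measures $\pi$ converge to a coupling of $\mu$ and $\rho$. By (5), this coupling is supported on the subdifferential of the limit function. By (F2), that function is $u_\infty$ up to a constant.

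Thus $u-u(0)\to u_\infty-u_\infty(0)$ uniformly as $\eta\to0$, and uniformly over balanced gates. By convexity, the subgradients converge uniformly too.

Given $\epsilon_1>0$, take $R_0$ small and then $\eta_0$ small. For $\eta\le\eta_0$ and all $(x_0,y_0)$, condition (7) then holds at scale $R_0$ with error at most $\epsilon_1$. Here $q$ is the quadratic form whose Hessian is the multiple of $D^2u_\infty(x_0)$ with determinant $J$. Its eigenvalues lie in $[2/\Lambda,\Lambda/2]$.

Apply (11) at the scales $R_j=\theta^jR_0\ge K_0\eta$. Both terms of $\delta_R$ vary geometrically, so
$$\sum_j\delta'_{R_j}\le C(R_0^c+K_0^{-c}).$$
As long as (7) holds, the sum of the errors and the total change of the Hessian are at most $C(\epsilon_1+R_0^c+K_0^{-c})$. Choose $\epsilon_1,R_0,K_0$ to make this smaller than $\epsilon_0\wedge\Lambda^{-1}$, and then choose $\eta_0\le R_0/K_0$. By induction, (7) and (8) hold at all these scales.

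Since $G(\cdot,y_0)$ is nondecreasing along rays from $x_0$, this proves (3) for $K_0\eta/\theta\le\|x-x_0\|\le R_0$. Beyond $R_0$, the upper bound follows from (4). The lower bound follows from monotonicity up to distance $8\sqrt d$, and from (4) afterwards. Finally, if $\eta>\eta_0$, then (4) alone gives (3) once $K\ge8\sqrt d/\eta_0$. ∎

**Two consequences.** For all $y_0\in\partial u(x_0)$ and $y\in\partial u(x)$,
$$G(x,y_0)\le C\|x-x_0\|\,(\eta+\|x-x_0\|),\tag{12}$$
$$\eta+\|y-y_0\|\asymp\eta+\|x-x_0\|.\tag{13}$$
The first follows from (3) and convexity. One half of (13) follows from (3) and $(y-y_0)^\top(x-x_0)\ge G(x,y_0)$. For the other half, $y-y_0$ is a subgradient at $x$ of the nonnegative function $G(\cdot,y_0)$. Now apply (12) on the ball of radius $\eta+\|x-x_0\|$ about $x$.

These bounds apply to the pairs $(c_i,\omega_i)$, and to $(x,\nabla\phi(x))$ for $x\in\mathcal X$.

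## Appendix B. Proofs of other Theorems

Lemmas 1–3, used below, are stated and proved in Appendix C.2.

### B.1 Proof of Theorem 2 and Corollary 1

Let $A\ge e\sqrt d$ be the constant of Lemma 2. For a small constant $\epsilon\in(0,1)$ put
$$\sigma=\epsilon/h,\qquad M=\lfloor\epsilon\kappa\rfloor\wedge h^{-1}.$$
Note that $Mh/\tau\le\sigma$.

**Step 1 - Exponential moments of the gate.** We show that, for $x\in\mathcal X$ and every $i$,
$$\sum_jg_j(x)e^{A\sigma\|x-c_j\|-M}\le Ce^{-c(\kappa\wedge h^{-1})},\tag{14}$$
$$\int_{\mathcal X}\Big(\frac{g_i(x)}{g_i(c_i)}e^{A\sigma\|x-c_i\|-M}\Big)^2dx\le Ch^de^{-c(\kappa\wedge h^{-1})}.\tag{15}$$
If $M=h^{-1}$, both follow from $A\sigma\sqrt d\le1/(2h)$. Otherwise $M\ge\epsilon\kappa-1$, and we argue as follows.

We have $\phi\le u$ on $\mathbb R^d$. Indeed, $\phi(x)-\frac12\|x\|^2$ is a decreasing function of the distances $\|x-\omega_j\|$, and folding does not increase them. So for $x\in\mathcal X$ and $z\in\mathbb R^d$, inequality (12) gives
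$$\sum_jg_j(x)e^{z^\top(\omega_j-\nabla\phi(x))}=e^{[\phi(x+\tau z)-\phi(x)]/\tau-z^\top\nabla\phi(x)}\le e^{C\|z\|(\eta+\tau\|z\|)}.$$
By (13), $\|x-c_j\|\le C(\eta+\|\omega_j-\nabla\phi(x)\|_1)$. Summing over $z\in\{\pm CA\sigma\}^d$ bounds the left side of (14) by $Ce^{C(\sigma\eta+\sigma^2\tau)-M}$.

By Theorem 1, the left side of (15) is at most $C\eta^de^{C(\sigma\eta+\sigma^2\tau)-2M}$. Finally, $\sigma\eta+\sigma^2\tau\le2+2\epsilon^2\kappa$ and $\eta=h(1+\sqrt\kappa)$. Both claims follow for small $\epsilon$.

**Step 2 - Use the neighboring experts.** Let $F$ be the smoothing of $f$ from Lemma 1, and put $s'=s\wedge(r+1)$. For each $i$ write
$$F(x)=T_i(x)+H_i(x-c_i),$$
where $T_i$ is the Taylor polynomial of degree $r$ at $c_i$. Then $|\partial^\gamma H_i(0)|\le Ch^{s'}\sigma^{|\gamma|}$ for all $\gamma$.

If $M\ge1$, choose a cube in $[0,1]^d$ that contains $\omega_i$ and consists of $M^d$ dyadic cubes of side $h$. Each of these contains a slope. Apply Lemma 2 to the corresponding points $z_j=(\omega_j-\omega_i)/\tau$. In all cases we obtain a sum $P_i(y)=\sum_jw_{ij}e^{z_j^\top y}$ with
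$$|H_i(y)-P_i(y)|\le Ch^{s'}e^{A\sigma\|y\|-M}.$$

The softmax form gives the identity
$$\frac{g_i(x)}{g_i(c_i)}\,e^{z_j^\top(x-c_i)}=\frac{g_j(x)}{g_j(c_i)}.\tag{16}$$
Hence $v(x)=\sum_ig_i(x)[T_i(x)+P_i(x-c_i)]$ belongs to $\mathcal V_r$. Since $\sum_ig_i=1$, inequality (14) gives $|F-v|\le Ch^{s'}e^{-c(\kappa\wedge h^{-1})}$. Adding $|f-F|\le Ch^s$ proves (1).

**Step 3 - Least squares.** We use Theorem 1 of [19]. If $\mathbb E[Y^2\mid X]\le m^2$, it states that minimum-norm least squares on $p$ features, truncated to $[-m,m]$, has expected excess risk at most $8m^2p/(n+1)$ over the best linear predictor. Here $m^2=2$ and $p=k\binom{d+r}r$, so
$$\mathbb E\|\widehat f_n-f_*\|_{L^2(\mu)}^2\le\inf_{v\in\mathcal V_r}\|v-f_*\|^2_{L^2(\mu)}+Ck/n.\tag{17}$$
Under either condition of Corollary 1, the right side of (1) is at most $Ch^s$. ∎

### B.2 Proof of Theorems 3 and 4

**Proof overview.** Put $\bar\kappa=1+\kappa$ and $a_i=\sup_{\|x-c_i\|\le h}|E_i(x)|$. Steps 1 and 2 prove the stability inequality
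$$h^d\sum_ia_i^2\le Ce^{C\kappa}\|f_E\|^2_{L^2(\mu)}\qquad(\tau\le c_0h).\tag{18}$$
Step 3 derives Theorems 3(b) and 4 from it. Step 4 constructs experts that nearly cancel.

**Step 1 - Compare the norms.** Let $A_i=\{x\in\mathcal X:g_i(x)\ge g_i(c_i)/e\}$. This set is convex, and it lies within $K\eta$ of $c_i$ by Theorem 1.

For $t\ge1$, log-concavity gives $\{x\in\mathcal X:g_i(x)\ge g_i(c_i)e^{-t}\}\subset c_i+t(A_i-c_i)$. Therefore
$$\lambda h^d\le\ell_i\le Cg_i(c_i)|A_i| .$$
It follows that $g_i(c_i)\ge c(h/\eta)^d$ and $|A_i|\ge ch^d$. By convexity, $A_i$ contains a ball of radius $ch(h/\eta)^{d-1}$.

Also, $|E_i(x)|\le Ca_i(1+\|x-c_i\|/h)^r$. Theorem 1 and the equivalence of norms on polynomials now give
$$c\bar\kappa^{-C}h^da_i^2\le\int_{A_i}g_i^2E_i^2\,d\mu\le\int g_iE_i^2\,d\mu\le C\bar\kappa^Ch^da_i^2.\tag{19}$$
They also give $\sup_{\mathcal X}g_iE_i^2\le C\bar\kappa^Ca_i^2$.

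**Step 2 - Isolate one expert.** Let $R=Th\bar\kappa$, with $T\ge1$ to be chosen. Constants in this step do not depend on $T$. Fix $i$, and put
$$\Delta_{ij}=\|\omega_j-\omega_i\|,\qquad z_j=(\omega_j-\omega_i)/\tau .$$
Fix $x\in A_i$. Let $\mathsf s_l=1$ if $x_l\le\frac12$, and $\mathsf s_l=-1$ otherwise.

For $\Delta_{ij}\le R$, consider the points $p_j=(e^{\mathsf s_l(\omega_j-\omega_i)_l/R})_{l\le d}$. They lie in $[0,3]^d$ and are $ch/R$-separated. Lemma 3 gives a polynomial $q(p)=\sum_\gamma q_\gamma p^\gamma$ of degree at most $CR/h$, with $\sum_\gamma|q_\gamma|\le e^{CT\bar\kappa}$. It equals $1$ at $p_i$ and $0$ at the other $p_j$. Its derivatives of orders $1,\dots,r$ vanish at all these points.

Put $x_\gamma=x+(\tau/R)(\mathsf s_l\gamma_l)_{l\le d}$. Then $\|x_\gamma-x\|\le C\tau/h$. So $x_\gamma\in\mathcal X$ if $c_0$ is small, and $\|x_\gamma-c_i\|\le Ch\bar\kappa$.

The functional $F\mapsto\sum_\gamma q_\gamma F(x_\gamma)$ sends the exponential with frequency $z$ to $e^{z^\top x}q((e^{\mathsf s_l\tau z_l/R})_l)$. Differentiate this identity in $z$. We find that the functional sends $E_i$ to $E_i(x)$, and annihilates $(g_j/g_i)E_j$ whenever $0<\Delta_{ij}\le R$. Applying it to $f_E/g_i$ gives
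$$g_i(x)E_i(x)=\sum_\gamma q_\gamma\frac{g_i(x)}{g_i(x_\gamma)}\Big[f_E(x_\gamma)-\sum_{j:\,\Delta_{ij}>R}g_j(x_\gamma)E_j(x_\gamma)\Big].\tag{20}$$

By (13), $\|\nabla\log g_i\|=\|\omega_i-\nabla\phi\|/\tau\le Ch\bar\kappa/\tau$ between $x$ and $x_\gamma$. So the ratio in (20) is at most $e^{C\bar\kappa}$.

For large $T$ and $\Delta_{ij}>R$, (13) also gives $\|x_\gamma-c_j\|\asymp\Delta_{ij}$ and $\|x_\gamma-c_j\|\ge K\eta$. Moreover $\Delta_{ij}^2/\tau\ge T\Delta_{ij}/h$. By Theorem 1, the $j$-th term in the bracket is at most $b_{ij}a_j$ in absolute value, where
$$b_{ij}=C(\Delta_{ij}/h)^re^{-cT\Delta_{ij}/h}\,\mathbf 1\{\Delta_{ij}>R\}.$$
The matrix $(b_{ij})$ is symmetric. By separation, its row sums, and hence its operator norm, are at most $Ce^{-cT^2\bar\kappa}$.

Square (20), integrate over $A_i$, and sum over $i$. By (13) and separation, each point is within $Ch\bar\kappa$ of at most $C\bar\kappa^d$ centers $c_i$. With (19) we obtain
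$$h^d\sum_ia_i^2\le e^{CT\bar\kappa}\Big(\|f_E\|_{L^2(\mu)}^2+e^{-cT^2\bar\kappa}\,h^d\sum_ia_i^2\Big).$$
For a large constant $T$, the last term is absorbed into the left side. This proves (18).

**Step 3 - Consequences of stability.** Identify $E$ with its $p=k\binom{d+r}r$ coefficients. Write
$$\|f_E\|^2_{L^2(\mu)}=E^\top\Sigma E,\qquad\mathcal L(E,0)=E^\top WE .$$
Let $\widehat\Sigma$ be the empirical version of $\Sigma$. The matrix $\Sigma$ is invertible because the slopes are distinct.

By (18) and Step 1, $W\preceq Ce^{C\kappa}\Sigma$ and
$$\sup_{\mathcal X}f_E^2\le\sup_{\mathcal X}\sum_ig_iE_i^2\le B\,E^\top\Sigma E,\qquad B=Ce^{C\kappa}k .$$
The matrix Chernoff bound [27, Theorem 1.1] then gives $\widehat\Sigma\succeq\Sigma/2$, except with probability $pe^{-n/(8B)}$. Given such a design, $n(\widehat E-E^*)^\top\widehat\Sigma(\widehat E-E^*)$ has the $\chi_p^2$ law. Its tail bound proves Theorem 3(b).

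For Theorem 4, take $f\in\mathcal H^s$ equal to $cx_1^{r+1}$ on $\mathcal X$. Then $f-f_E=\sum_ig_i(f-E_i)$. Each $f-E_i$ has supremum at least $ch^{r+1}$ on any ball of radius $h$, as a polynomial. Applying (18) in degree $r+1$ gives $\|f-f_E\|_{L^2(\mu)}\ge ch^{r+1}e^{-C\kappa}$.

For the term $h^s$, take $2p$ disjoint smooth bumps of width $ch$, height of order $h^s$, and equal $L^2(\mu)$ norm, scaled so that all signed sums lie in $\mathcal H^s$. With random signs, the expected squared distance of the sum from a $p$-dimensional space is at least half its squared norm. This is at least $ch^{2s}$.

**Step 4 - The minimax lower bound.** Under the prior $\mathcal N(0,tI)$, the Bayes risk is $\mathbb E\,\mathrm{tr}[W(n\widehat\Sigma+I/t)^{-1}]$. Apply Jensen's inequality and let $t\to\infty$. The minimax risk is then at least $\mathrm{tr}(W\Sigma^{-1})/n$.

For nonzero $W$-orthogonal vectors $E^{(1)},E^{(2)},\dots$, the Cauchy–Schwarz inequality gives
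$$\mathrm{tr}(W\Sigma^{-1})\ge\sum_m\frac{\mathcal L(E^{(m)},0)}{\|f_{E^{(m)}}\|^2_{L^2(\mu)}}.\tag{21}$$

Take $\sigma,M$ as in Appendix B.1. If $M<2$, then $\kappa\wedge h^{-1}\le C$. In that case $\Sigma\preceq W$ gives $\mathrm{tr}(W\Sigma^{-1})\ge k$, which suffices.

Otherwise, $[0,1]^d$ contains at least $(2Mh)^{-d}$ disjoint cubical blocks, each made of $M^d$ dyadic cubes of side $h$. In a block choose one slope per cube, and call one of them $\omega_i$. Polynomials of degree at most $M-2$ form a space of dimension less than $M^d$. So there are weights on the chosen slopes with
$$\sum_j|w_j|=1,\qquad\sum_jw_jz_j^\gamma=0\quad(|\gamma|\le M-2).$$
Since $\|z_j\|_\infty\le\sigma$,
$$\Big|\sum_jw_je^{z_j^\top y}\Big|\le\sum_{m\ge M-1}\frac{(\sigma\|y\|_1)^m}{m!}\le e^{1-M+A\sigma\|y\|}.$$

Use the constant experts $E_j=w_j/g_j(c_i)$ on the chosen slopes, and zero elsewhere. Then $\mathcal L(E,0)\ge\lambda h^dM^{-d}$. By (15) and (16), $\|f_E\|_{L^2(\mu)}^2\le Ch^de^{-c(\kappa\wedge h^{-1})}$.

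Different blocks give $W$-orthogonal vectors. So (21) is at least $ch^{-d}M^{-2d}e^{c(\kappa\wedge h^{-1})}$. Since $M\le\kappa\wedge h^{-1}$ and $k\asymp h^{-d}$, Theorem 3(a) follows. ∎

### B.3 Proof of Theorem 5

Rescale each coordinate by $t=x_l/(200\ell)$. Each level is then a gate $g_i(t)=p_ie^{\lambda_it-\phi(t)}$ on an interval $[0,T]$, where $\sum_ip_i=1$, $\phi(t)=\log\sum_ip_ie^{\lambda_it}$ and $\int_0^Tg_i\le1/200$. Let $c_i$ maximize $g_i$.

Steps 1–3 construct functions $U_{ij}$ in the span of the gates such that, for all $j\ge1$ and $t\in[0,T]$,
$$e_{ij}(t):=g_i(t)\frac{(t-c_i)^j}{j!}-U_{ij}(t)\quad\text{satisfies}\quad|e_{ij}|\le b_i,\qquad\sum_ib_i(t)\le C.\tag{22}$$
Here $C$ is absolute. Step 4 combines the levels.

**Step 1 - Use the loads.** Let $m=\phi'$. Then $m(t)$ and $m'(t)$ are the mean and variance of the slopes under the weights $g_i(t)$. Put
$$N(y)=\sum_ie^{-|y-\lambda_i|},\qquad V(y)=\int_0^Te^{-|y-m(t)|}dt .$$
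Where $m'\le1$, Jensen's inequality gives $e^{-|y-m|}\le e\sum_ig_ie^{-|y-\lambda_i|}$. The remaining part of $V$ is at most $\int e^{-|y-m|}m'\,dt\le2$. Hence
$$V\le eN/200+2.\tag{23}$$

Define
$$\psi(y)=\max_{t\in[0,T]}\{yt-\phi(t)\}=\int_0^T(y-m(t))_+\,dt,\qquad G(t,y)=\phi(t)+\psi(y)-yt .$$
We have $m\le\lambda_i$ before $c_i$ and $m\ge\lambda_i$ after it. So for real $|\xi|\le1$,
$$\psi(\lambda_i+\xi)-\psi(\lambda_i)-c_i\xi\le\big|\{t:|m(t)-\lambda_i|\le1\}\big|\le eV(\lambda_i).\tag{24}$$

**Step 2 - Interpolate in a strip.** On $|\mathrm{Im}\,z|\le\pi/2$ define
$$\Psi(z)=\int_0^T\log(1+e^{z-m(t)})\,dt,\qquad B(z)=\prod_j\tanh\frac{z-\lambda_j}2,\qquad H(z,t)=e^{zt-\phi(t)-\Psi(z)}.$$
With $y=\mathrm{Re}\,z$, we have $\psi(y)\le\mathrm{Re}\,\Psi(z)\le\psi(y)+V(y)$. In particular $|H(z,t)|\le e^{-G(t,y)}\le1$.

The function $B$ has modulus $1$ on the boundary of the strip. Its zeros in the strip are the slopes, and they are simple.

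Let $z=\lambda_i+\zeta$ with $|\zeta|=1$. The residue theorem, applied along the boundary of the strip, gives
$$H(z,t)-U_z(t)=\frac{B(z)}{2\pi\mathrm i}\oint\frac{H(w,t)\,e^{-(w-z)^2}}{B(w)(w-z)}\,dw.\tag{25}$$
Here $U_z$ is a combination of the functions $H(\lambda_j,\cdot)$, each a multiple of $g_j$. Its coefficients extend continuously to the case where $z$ is a slope.

For real $a$ and $|b|\le1$,
$$\Big|\tanh\frac{a+\mathrm ib}2\Big|^2=\frac{\cosh a-\cos b}{\cosh a+\cos b}\le\exp\big(-2e^{-|a|}\cos1\big).$$
Thus $|B(z)|\le e^{-0.19N(\lambda_i)}$.

Multiply (25) by $p_ie^{\Psi(z)-\zeta c_i}$, which turns $H(z,t)$ into $g_i(t)e^{\zeta(t-c_i)}$. By (24) and (23), the modulus of this factor is at most
$$g_i(c_i)e^{2eV(\lambda_i)}\le Cg_i(c_i)e^{0.08N(\lambda_i)}.$$
So $g_i(t)e^{\zeta(t-c_i)}$ differs from a combination of the gates by at most
$$b_i(t):=Cg_i(c_i)e^{-N(\lambda_i)/10}\int_{\mathbb R}e^{-(y-\lambda_i)^2/2-G(t,y)}\,dy .$$
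Extract the coefficient of $\zeta^j$ by Cauchy's formula on $|\zeta|=1$, and take real parts. This gives $U_{ij}$ with $|e_{ij}|\le b_i$.

**Step 3 - Sum over the experts.** Suppose first that $|t-c_i|\le1$. Convexity of $\psi$ gives $G(t,y)\ge G(t,\lambda_i)-|y-\lambda_i|$. Hence $b_i(t)\le Cg_i(t)$, and these terms sum to at most $C$.

Suppose next that $c_i>t+1$. Then $\lambda_i\ge m(t+1)$ and $G(t,y)\ge y-m(t+1)$. Therefore
$$b_i(t)\le Ce^{-N(\lambda_i)/10}\,e^{-(\lambda_i-m(t+1))}.$$
If a unit interval contains $a$ slopes, the sum of $e^{-N(\lambda_i)/10}$ over them is at most $ae^{-a/(10e)}\le10$. Summing over unit intervals gives a geometric series. The case $c_i<t-1$ is symmetric, and (22) follows.

**Step 4 - Combine the levels.** Apply Lemma 1 to $f_*$ with $\sigma=1/(400\ell)$. Then $|f_*-F|\le C\ell^s$. In the rescaled variables, $|\partial^\gamma F|\le C2^{-|\gamma|}$ for all $\gamma$, and $|\partial^\gamma F|\le C\ell^s2^{-|\gamma|}$ for $|\gamma|>r$. All series below therefore converge absolutely.

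In one variable define
$$D_0F=\sum_i\Big[F(c_i)g_i+\sum_{j\ge1}F^{(j)}(c_i)U_{ij}\Big],\qquad D_jF=\sum_iF^{(j)}(c_i)e_{ij}\quad(j\ge1).$$
Taylor's formula gives $\sum_{j\ge0}D_jF=F$. Each $D_jF$ is an MoE with experts of degree at most $j$.

Let $D_\gamma$ apply the operator $D_{\gamma_l}$ of level $l$ in the $l$-th variable. Then $F=\sum_\gamma D_\gamma F$, and $v=\sum_{|\gamma|\le r}D_\gamma F$ lies in $\mathcal V_r$.

For $|\gamma|>r$, replace each factor $D_0$ by $I-\sum_{j\ge1}D_j$ and apply (22). This gives
$$|D_\gamma F|\le C\sum_{\gamma'\ge\gamma}\sup|\partial^{\gamma'}F|\le C\ell^s2^{-|\gamma|}.$$
Hence $|F-v|\le C\ell^s$. The risk bound follows from (17), which holds for any $\mu$. ∎

## Appendix C. Auxiliary Results

### C.1 Proof of Proposition 1

(a) Consider the convex function $\beta\mapsto\int\phi\,d\mu-k^{-1}\sum_i\beta_i$, with $\phi$ as in Appendix A. It is invariant under adding a constant to all biases. It is at least $\max_i\beta_i-k^{-1}\sum_i\beta_i$ minus a constant, so it has a minimizer. Its partial derivatives are $\ell_i-1/k$.

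(b) Let $\widehat\rho$ be the empirical law of the slopes. For a dyadic cube $Q$ of side $R\ge h$ put $t=(h/R)^\alpha$. Since $2\alpha\le d$, Chernoff's bound gives
$$\mathbb P\big(|\widehat\rho(Q)/\rho(Q)-1|>t/4\big)\le2e^{-k\rho(Q)t^2/48}\le2e^{-ckh^d}.$$
There are at most $2h^{-d}$ such cubes. Take the smallest dyadic $h\le1$ with $kh^d\ge C\log k$. If there is none, take $h=1$, for which the claim is trivial. A union bound applies, and $|\nu(Q)-\widehat\rho(Q)|\le(t/8)\widehat\rho(Q)$ completes the proof. ∎

### C.2 Three approximation lemmas

**Lemma 1.** *Let $f\in\mathcal H^s$ and $\sigma>0$. There is an entire function $F$, real on $\mathbb R^d$, such that on $\mathbb R^d$*
$$|f-F|\le C\sigma^{-s},\qquad|\partial^\gamma F|\le C\sigma^{|\gamma|}\ \text{ for all }\gamma,\qquad|\partial^\gamma F|\le C\sigma^{|\gamma|-(s\wedge(r+1))}\ \text{ for }|\gamma|>r.$$

*Proof.* Convolve $f$ with $\sigma^d\chi(\sigma\,\cdot)$, where $\widehat\chi$ is smooth, real, even, supported in $[-1,1]^d$, and equal to $1$ near $0$. All moments of $\chi$ of positive order vanish. So do the moments of $\partial^\gamma\chi$ of order below $|\gamma|$. Taylor's formula gives the first bound, and the third for $|\gamma|=r+1$. Bernstein's inequality for functions of exponential type gives the rest. ∎

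The polynomial inequality in the next proof is a discrete Remez inequality of the kind studied in [29].

**Lemma 2.** *There are $A,C$, depending only on $d$, with the following property. Let $\sigma>0$, let $M\ge0$ be an integer, and let $Z\subset\mathbb R^d$ be finite. If $M\ge1$, assume that $Z$ lies in a cube of side $\varrho\le\sigma$ containing $0$, and meets each of its $M^d$ congruent closed subcubes. Let $H$ be entire, real on $\mathbb R^d$, with $|\partial^\gamma H(0)|\le\sigma^{|\gamma|}$ for all $\gamma$. Then there are real weights with*
$$\Big|H(y)-\sum_{z\in Z}w_ze^{z^\top y}\Big|\le Ce^{A\sigma\|y\|-M}\qquad(y\in\mathbb R^d).$$

*Proof.* Let $M_0=M_0(d)$ be large. If $M<M_0$, take all weights zero. Otherwise put $D=\lfloor M/M_0\rfloor$. We first show that every polynomial $q(z)=\sum_\gamma q_\gamma z^\gamma$ of degree at most $D$ satisfies
$$\sum_\gamma|q_\gamma|\varrho^{|\gamma|}\le C_0^D\max_Z|q|,\qquad C_0=C_0(d)\ge1.\tag{26}$$

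Map the cube affinely onto $[-1,1]^d$, and put
$$v(\theta)=q(\cos\theta_1,\dots,\cos\theta_d)\prod_l\sin^{2D}\theta_l .$$
This trigonometric polynomial has degree at most $3D$ in each variable. Let $|v|$ be maximal at $\theta^*\in[0,\pi]^d$. Since $v$ vanishes to order $2D$ at $\theta_l=0$, Bernstein's inequality gives $1\le(3D\theta_l^*)^{2D}/(2D)!$. Thus $\theta_l^*\ge2/(3e)$, and likewise $\pi-\theta_l^*\ge2/(3e)$.

For large $M_0$, some point of $Z$ therefore has angles $\theta$ with $\|\theta-\theta^*\|_1\le1/(6D)$. There $|v(\theta)|\ge\frac12\max|v|$, again by Bernstein's inequality. Consequently
$$\max_{[-1/2,1/2]^d}|q|\le2(4/3)^{dD}\max_Z|q| .$$
The Bernstein–Walsh inequality extends this bound to the complex polydisc of radius $5$, at the cost of a factor $C^D$. Cauchy's estimates at the image of $0$ give (26).

By (26), the functional $q\mapsto\sum_\gamma q_\gamma\partial^\gamma H(0)$ is bounded by $(C_0\sigma/\varrho)^D\max_Z|q|$. The Hahn–Banach theorem gives weights with
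$$\sum_z|w_z|\le(C_0\sigma/\varrho)^D,\qquad\sum_zw_zz^\gamma=\partial^\gamma H(0)\quad(|\gamma|\le D).$$
For $|\gamma|>D$ we have $|\sum_zw_zz^\gamma|\le C_0^D\sigma^{|\gamma|}$. Comparing power series and using $M\le M_0(D+1)$, the error is at most
$$2C_0^D\sum_{m>D}\frac{(\sigma\|y\|_1)^m}{m!}\le2e^{-M}\exp\big(C_0e^{M_0}\sigma\|y\|_1\big).\qquad∎$$

**Lemma 3.** *Let $p_1,p_2,\dots\in[0,3]^d$ be $\delta$-separated, with $\delta\le1$. There is a polynomial $q$ of degree at most $C/\delta$, with coefficients of total absolute value at most $e^{C/\delta}$, such that $q(p_j)=\mathbf 1\{j=1\}$. Its derivatives of orders $1,\dots,r$ vanish at every $p_j$.*

*Proof.* Let $T_D$ be the Chebyshev polynomial of odd degree $D$, and put
$$\Phi(p)=\prod_l\Big(\frac{T_D(p_l/3)}{T_D'(0)\,p_l/3}\Big)^{d+1}.$$
Then $\Phi(0)=1$, and $|\Phi(p)|\le1\wedge(3/(D\|p\|_\infty))^{d+1}$ on $[-3,3]^d$.

Take $D$ of order $1/\delta$, with a large constant. The matrix $(\Phi(p_i-p_j))$ then has off-diagonal absolute row sums at most $\frac12$. So some $q_0=\sum_ja_j\Phi(\cdot-p_j)$ with $|a_j|\le2$ takes the required values. It is bounded by $C\delta^{-d}$ on $[0,3]^d$, so its coefficients have total absolute value at most $e^{C/\delta}$.

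Finally take $q=P\circ q_0$, where $P(t)=\int_0^tu^r(1-u)^r\,du\big/\int_0^1u^r(1-u)^r\,du$. ∎
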